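# The Fisher Spectrum of Weight-Decayed Softmax for Isotropic Classes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which discriminative directions cross entropy learns when the encoder is unrestricted and weight decay of strength $\lambda$ acts on the features and the classifier. The classes are spread uniformly on a sphere in $\mathbb R^k$, and the cosine between a sample and its class concentrates at $\rho$. We take $k$ large, with the width and the number of classes large in terms of $k$.

For all but finitely many $\lambda\in(0,\rho)$, every global minimizer spans, in the limit of many classes, the spherical harmonics of one degree or of two consecutive degrees. Explicit thresholds give the degrees. The representation is linear only when $\lambda>2\rho-1$. When $\lambda<\rho^2+\rho-1$, it is uncorrelated with all the latent coordinates, although these are the most discriminative directions. Stronger decay lowers the order of the rank and raises the Fisher ratios.

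An approximate version holds at every width much larger than $k$, and for the isotropic Gaussian Joint Bayesian model. Given $m-1$ spare dimensions, averaging the losses of $m$ orthogonal classifiers is equivalent to multiplying $\lambda$ by $m$.

## 1. Introduction

A network trained to classify one set of classes is often used to compare samples from other classes. Face recognition is the standard example. There the representation may be passed to the Joint Bayesian (JB) method [2], which relies on the between class and within class covariances $S_b$ and $S_w$. Their generalized eigenvalues, the Fisher spectrum, record how many discriminative directions the representation has and how good they are.

Littwin and Wolf [1] observed that cross entropy leaves few directions with a high Fisher ratio. They proposed the multiverse loss, which trains several orthogonal classifiers at once, and found that it lowers the rank while raising the Fisher spectrum. Their theorems bound the cost of orthogonality, and bound the spectrum from below assuming that the classifiers are discriminative. The underlying question was left open: which Fisher spectrum does the optimal representation have?

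Identifiability theory suggests an answer. For von Mises–Fisher classes, the minimizers of unregularized cross entropy recover the latent coordinates linearly [10, 11]. One might expect a small weight decay merely to shrink these coordinates.

We show that in high dimension it can remove them entirely. Our model has isotropic classes in $k$ latent dimensions, each with limiting Fisher ratio $\gamma=\rho^2/(1-\rho^2)$. The encoder is unrestricted, and each class has unlimited data. Fix $\lambda\in(0,\rho)$ outside a finite set. For large $k$ and sufficient width, we prove the following.

1. With a continuum of classes, every minimizer spans the harmonics of one degree or of two consecutive degrees (Thm. 1). Its rank and Fisher spectrum are also the limits of those learned from finitely many source classes (Thm. 2).
2. If $\gamma>(\sqrt5-1)/2$, then for every sufficiently small fixed $\lambda>0$ the latent coordinates are absent from this span. For large $\gamma$, the learned Fisher ratios are only about $\log\gamma/(2(1-\lambda))$ (Thm. 4).
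3. As $\lambda$ grows, the degrees descend a staircase. The order of the rank falls and the Fisher ratios rise (Thm. 4). The multiverse loss, with averaged losses and $m-1$ spare dimensions, moves along this same staircase (Thm. 5).

These exact statements need a width that is polynomial in $k$. At any width $d\gg k$, near-minimizers still put almost all of their energy in the same degrees. This also holds in the isotropic Gaussian JB model (Thm. 3).

## 2. Related work

The multiverse loss was introduced in [1] and adapted to language models in [3]. Our construction of orthogonal classifiers in Thm. 5 refines the one in [1], which perturbs a classifier along directions that the data does not occupy.

Treating features as free variables is standard in the study of neural collapse [4, 5, 6]. There each input has a single label, and the within class covariance vanishes at the optimum. A finite Fisher spectrum requires overlapping classes, that is, soft labels. For soft labels, Zhao et al. [7] reduce weight decay to a nuclear norm penalty, following [8], and study the limit $\lambda\to0$. Du, He and Su [9] show that finite symmetries of the labels pass to the minimizers. Lemmas 2 and 3 are continuous versions of these reductions, combined with maximum entropy duality [14]. The new part is the determination of which modes the convex problem selects.

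Zimmermann et al. [10] and Reizinger et al. [11] prove linear recovery of spherical latents without weight decay. Zhou and Klindt [12] prove, for log-linear posteriors, that the part of the encoder seen by the classifier is linear when the width is sufficient, and that the encoder is generically nonlinear otherwise. Nielsen et al. [13] construct models with nearly equal likelihood and dissimilar representations. Here the width is ample, and the regularizer forces every minimizer to be nonlinear in a specific way.

Quadratic contrastive losses learn the leading eigenfunctions of the data [15], which in our model begin with the linear functions. We are not aware of an earlier result in which cross entropy skips the leading eigenfunctions in favor of an explicit later band.

We also use Schoenberg's limit of Gegenbauer polynomials [16], the method of polynomial minorants for moment problems [17], and random projections [18].

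## 3. Preliminaries and notation

| Symbol | Meaning |
|---|---|
| $k,\ d,\ c,\ m$ | Latent dimension, width, number of source classes, number of classifiers |
| $\sigma$ | Uniform measure on the unit sphere $\mathbb S\subset\mathbb R^k$, $k\ge3$ |
| $\nu$ | Law of the *overlap* $\langle X,Y\rangle$ of two independent uniform points |
| $\phi,\ f,\ b$ | Representation, classifier weights, biases |
| $\mathcal H_n,\ N_n$ | Spherical harmonics of degree $n$, and their dimension |
| $G_n$ | Gegenbauer polynomial for $\mathbb S$, with $G_n(1)=1$ |
| $h(t)$ | $-\frac12\log(1-t^2)$ |

*Table 1. Notation.*

A class is a point $y\in\mathbb S$, and its samples have density $\kappa(\langle x,y\rangle)$ with respect to $\sigma$. A *spherical model* is a sequence of such densities $\kappa=\kappa_k$, positive and continuous on $[-1,1]$. We require the overlap of a sample with its class to tend in probability to some $\rho\in(0,1)$ as $k\to\infty$. Put $\gamma=\rho^2/(1-\rho^2)$.

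One example is the von Mises–Fisher law with concentration $k\rho/(1-\rho^2)$. Another comes from the *Gaussian JB model* with $S_b=\gamma S_w$. After whitening, this model is $X=\rho Y+\sqrt{1-\rho^2}\,\epsilon$, with $Y,\epsilon$ independent standard Gaussians. The pair $(X/|X|,Y/|Y|)$ is then a spherical model.

Let the source class $Y$ have law $\pi$, and let $X$ be a sample of it. For square integrable $\phi,f$ with values in $\mathbb R^d$ and integrable $b$, define

$$L=\mathbb E\Big[\log\int e^{\langle\phi(X),f(y)\rangle+b(y)}d\pi(y)-\langle\phi(X),f(Y)\rangle-b(Y)\Big],$$

$$J=L+\frac\lambda2\big(\|\phi\|^2+\|f\|^2\big).\tag{1}$$

The norms are the $L^2$ norms under the laws of $X$ and $Y$. If $\pi$ is uniform on $c$ points, $L$ is the cross entropy minus $\log c$. As in [5, 6], the penalty on $\phi$ stands in for weight decay in the encoder. Since $\phi$ is unrestricted, the encoder may equally well receive an injective measurable image of $X$.

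The *rank* of $\phi$ is the dimension of the span of its values. Its *Fisher spectrum* is computed on this span from $S_b=\operatorname{Cov}\mathbb E[\phi(X)|Y]$ and $S_w=\mathbb E\operatorname{Cov}(\phi(X)|Y)$, with target classes $Y\sim\sigma$.

We use the following standard facts [19].

- An orthonormal basis $(Y_{n,i})_i$ of $\mathcal H_n$ satisfies $\sum_iY_{n,i}(x)Y_{n,i}(y)=N_nG_n(\langle x,y\rangle)$. Also $N_n\sim k^n/n!$ as $k\to\infty$.
- A kernel $g(\langle x,y\rangle)$ acts on $\mathcal H_n$ as the scalar $\int G_ng\,d\nu$.
- $G_n(t)=\mathbb E\,(t+i\sqrt{1-t^2}\,U)^n$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{k-1}$. Hence $|G_n|\le1$, $G_n$ has the parity of $n$, and $G_n(t)\to0$ as $n\to\infty$ for $|t|<1$.

Write $p_n=\int G_n\kappa\,d\nu$, and let $\phi_n$ be the component of $\phi$ in $\mathcal H_n$. For $\pi=\sigma$ we have $\mathbb E\langle\phi(X),f(Y)\rangle=\sum_np_n\langle\phi_n,f_n\rangle$. The same formula holds in the Gaussian model, with Hermite degrees in place of harmonic degrees and with $p_n=\rho^n$.

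**Lemma 1.** *As $k\to\infty$, $G_n(t)-t^n\to0$ uniformly in $n$ and in $|t|\le a<1$. In particular, $\sup_n|p_n-\rho^n|\to0$.*

*Proof.* Let $z=t+i\sqrt{1-t^2}\,U$ and $r^2=(1+3a^2)/4<1$. If $|U|\le\frac12$, then $|z|,|t|\le r$, so $|z^n-t^n|\le nr^{n-1}|U|\le|U|/(1-r)$. Otherwise $|z^n-t^n|\le2\le4|U|$. Now use $\mathbb EU^2=1/(k-1)$. The second claim follows because the functions $t^n$ are equicontinuous on $[-a,a]$. ∎

The next lemma certifies optimality against all encoders at once.

**Lemma 2.** *Take $\pi=\sigma$, or the Gaussian model. Let $Q$ be a coupling of the laws of $X$ and $Y$, with a positive density $q$ relative to their product. Assume that $I(Q)=\mathbb E_Q\log q<\infty$ and that $\mathbb E_Q\langle\phi(X),f(Y)\rangle=\sum_nq_n\langle\phi_n,f_n\rangle$ for all $\phi,f$. Then*

$$J=-I(Q)+K+\sum_{n\ge0}\Big[\frac\lambda2\big(\|\phi_n\|^2+\|f_n\|^2\big)-(p_n-q_n)\langle\phi_n,f_n\rangle\Big],\tag{2}$$

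*where $K\ge0$ is the mean KL divergence from $q(X,\cdot)\pi$ to the softmax distribution. The $n$-th bracket is at least $\frac12(\lambda-|p_n-q_n|)(\|\phi_n\|^2+\|f_n\|^2)$.*

*Proof.* Let $z=\langle\phi(x),f(y)\rangle+b(y)$. For each $x$, the quantity $\log\int e^zd\pi$ equals $\int(z-\log q)\,q\,d\pi$ plus the KL divergence. Average over $x$ and subtract $\mathbb Ez(X,Y)$. The biases cancel, because $Y$ has the same law under $Q$ as in the data. ∎

A suitable $Q$ comes from a convex problem. For $s=(s_n)_{n\ge1}\in\ell^1$, put $Z_s=\sum s_nG_n$ and

$$\Phi(s)=\log\int e^{Z_s}d\nu-\sum s_np_n+\lambda\|s\|_1 .$$

**Lemma 3.** *$\Phi$ has a minimizer $s$. Let $\mu_k\propto e^{Z_s}\nu$ be the associated probability measure, and let $q_n=\int G_nd\mu_k$. Then $|p_n-q_n|\le\lambda$, with $p_n-q_n=\lambda\operatorname{sign}s_n$ whenever $s_n\ne0$. Moreover $\Phi(s)=-\mathrm{KL}(\mu_k\|\nu)$, and every probability measure $\mu'$ satisfies*

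$$\mathrm{KL}(\mu'\|\nu)\ \ge\ \mathrm{KL}(\mu_k\|\nu)+\sum_n\Big[\lambda|s_n|-s_n\Big(p_n-\int G_nd\mu'\Big)\Big].\tag{3}$$

*Proof.* Gibbs' inequality states that $\log\int e^{Z_s}d\nu\ge\int Z_sd\mu'-\mathrm{KL}(\mu'\|\nu)$. With $\mu'=\kappa\nu$, it shows that minimizing sequences are bounded in $\ell^1$. Pass to a weak-* convergent subsequence. Since $G_n(t)\to0$ for $|t|<1$, and hence $p_n\to0$, the first two terms of $\Phi$ converge. The norm is lower semicontinuous, so a minimizer exists.

Varying one coordinate gives the conditions on $p_n-q_n$. These imply $\sum s_nq_n=\sum s_np_n-\lambda\|s\|_1$, and so $\Phi(s)=-\mathrm{KL}(\mu_k\|\nu)$. Substituting this into Gibbs' inequality gives Eq. 3. ∎

## 4. Properties of the learned representation

In high dimension, the true class has overlap close to $\rho$, and a random class has overlap near $t$ with probability about $e^{-kh(t)}$. The penalty charges the same amount for every $G_n$. A steep polynomial can therefore separate the true class from its rivals more cheaply than a linear function. The thresholds below say how steep the polynomial should be.

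Since $h(t)=\sum_{i\ge1}t^{2i}/(2i)$, the function $\log h$ is strictly convex in $\log t$. Its derivative

$$\chi(t)=th'(t)/h(t)$$

increases from $2$ to $\infty$ on $(0,1)$, and $\chi(\rho)=2\gamma/\log(1+\gamma)$. For $n\ge3$, define $\theta_n$ by $\chi(\theta_n)=n$.

One threshold needs a correction. Let $\rho'$ be the smallest solution in $(0,1)$ of $t^3(1-t)=\rho^3(1-\rho)$. Put $\tilde\theta_3=\max(\theta_3,\rho')$, and $\tilde\theta_n=\theta_n$ for $n>3$. Define

$$\lambda_1^+=\rho,\qquad\lambda_2^+=2\rho-1,\qquad\lambda_3^+=\rho^2+\rho-1,$$

$$\lambda_n^+=\rho^{n-1}\frac{\rho-\tilde\theta_{n-1}}{1-\tilde\theta_{n-1}}\quad(n\ge4\text{ even}),\qquad\lambda_n^+=\rho^{n-2}\frac{\rho^2-\theta_{n-1}^2}{1-\theta_{n-1}^2}\quad(n\ge5\text{ odd}),$$

$$\lambda_n^-=\rho^n\frac{\rho-\theta_{n+1}}{1-\theta_{n+1}}\quad(n\text{ even}),\qquad\lambda_n^-=\lambda_{n+2}^+\quad(n\text{ odd}).$$

Only finitely many thresholds are positive, because $\theta_n\to1$. Call $\lambda\in(0,\rho)$ *regular* if it is not a threshold, and set

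$$B=B(\lambda)=\{n\ge1:\ \lambda_n^-<\lambda<\lambda_n^+\}.\tag{4}$$

We will show that $B$ is the set of learned degrees. For $\lambda>\rho$ and large $k$, Lemma 2 with the independent coupling shows that nothing is learned.

Fix $\lambda\in(0,\rho)$ and write $\beta_n=\rho^n-\lambda$. For $t\in(0,1)$, let

$$W(t)=\max_{n\ge1}\beta_n/t^n,$$

and let $A(t)$ be the set of maximizers. Put $t_n=\beta_{n+1}/\beta_n$ if $\beta_{n+1}>0$, and $t_n=0$ otherwise. The positive $t_n$ equal $\rho-\lambda(1-\rho)/\beta_n$, so they lie below $\rho$ and strictly decrease. With $t_0=1$, we have $n\in A(t)$ exactly when $t_n\le t\le t_{n-1}$. Thus $A(t)$ consists of one integer or two consecutive integers.

The function $\log(Wh)$ is strictly convex in $\log t$. Its left and right derivatives are $\chi(t)-\max A(t)$ and $\chi(t)-\min A(t)$. It has a unique minimizer $\tau$ on the interval $\{W\le1\}$, and

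$$\begin{aligned}\tau<t&\iff W(t)<1\ \text{ and }\ \chi(t)>\max A(t),\\ \tau\le t&\iff W(t)\le1\ \text{ and }\ \chi(t)\ge\min A(t).\end{aligned}\tag{5}$$

Taking $t=\rho$ gives $\tau<\rho$. Set $w=W(\tau)$, $A=A(\tau)$ and $V=wh(\tau)$.

**Lemma 4.** *Consider the probability measures $\mu$ on $(-1,1)$ with $|\int t^nd\mu-\rho^n|\le\lambda$ for all $n\ge1$. The minimum of $\int h\,d\mu$ among them is $V$. It is attained by $\mu^*=(1-w)\delta_0+w\delta_\tau$. Every minimizer puts mass $w$ on $\{\pm\tau\}$ and the rest at $0$.*

*Proof.* The measure $\mu^*$ is feasible, since $\beta_n\le w\tau^n<\rho^n$.

Let $\bar n=\min(\chi(\tau),\max A)$. By Eq. 5 at $t=\tau$, we have $\bar n\ge\min A$, and $\bar n=\chi(\tau)$ if $w<1$. As $\bar n$ is a convex combination of elements of $A$, there is a polynomial $\xi=\sum_{n\in A}a_nt^n$, with $a_n\ge0$, such that

$$\xi'(\tau)=h'(\tau),\qquad\xi(\tau)=\tau h'(\tau)/\bar n .$$

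Then $a_0:=\xi(\tau)-h(\tau)=h(\tau)(\chi(\tau)/\bar n-1)$ is nonnegative, and $(1-w)a_0=0$.

Let $n=\min A$, and put $a_{n+1}=0$ if $A=\{n\}$. Consider

$$\frac{\xi(t)-a_0-h(t)}{t^n}=a_n+a_{n+1}t-a_0t^{-n}-\sum_{i\ge1}\frac{t^{2i-n}}{2i}.$$

Integer powers are convex on $(0,1)$, so this function is strictly concave. It vanishes at $\tau$ together with its derivative. Therefore $h\ge\xi-a_0$ on $[0,1)$, with equality only at $\tau$ and possibly at $0$.

For a feasible $\mu$, it follows that

$$\int h\,d\mu\ge\int\xi(|t|)\,d\mu-a_0\ge\sum_{n\in A}a_n\beta_n-a_0=w\xi(\tau)-a_0=V.$$

Equality forces $\mu$ onto $\{0,\pm\tau\}$. The value $V$ then fixes the mass of $\{\pm\tau\}$. ∎

Lemma 4 does not determine the sign of the overlap. An odd degree is needed for that, and the next lemma locates it.

**Lemma 5.** *Let $\lambda$ be regular. A unique odd number $j$ maximizes $\beta_n/\tau^n$ among odd $n$, and $B=A\cup\{j\}$. This set is either $\{j\}$ or a pair of consecutive integers, and*

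$$\max B\ge n\iff\lambda<\lambda_n^+,\qquad\min B>n\iff\lambda<\lambda_n^-.\tag{6}$$

*If $B\neq\{j\}$, some finitely supported probability measure $\mu'$ on $[0,1)$ has $\int t^jd\mu'>\beta_j$ and $\int h\,d\mu'<V$.*

*Proof.* If $n\in A(t)$, then $W(t)t^n=\beta_n$ and $W(t)t^{n+1}\ge\beta_{n+1}$. Subtracting,

$$W(t)\,t^n(1-t)\le\rho^n(1-\rho),\tag{7}$$

with equality if $n+1\in A(t)$. The function $t^n(1-t)$ decreases beyond $n/(n+1)$. So $W(t)<1$ whenever $n\in A(t)$ and $n/(n+1)\le t<\rho$.

We have $\theta_3>2/3$, since $\chi(2/3)<3$. For $n\ge4$ we have $\theta_n>n/(n+1)$. Indeed, this is equivalent to $\log\frac{(n+1)^2}{2n+1}>\frac{2n}{2n+1}$, and the left side is at least $\log\frac{25}9>1$.

For $x\in(0,1)$, direct rearrangement gives

$$t_n>x\iff\lambda<\rho^n\frac{\rho-x}{1-x},\qquad t_{n-1}t_n>x^2\iff\lambda<\rho^{n-1}\frac{\rho^2-x^2}{1-x^2}\quad(n\ge2),$$

and likewise for weak inequalities. Now let $n$ be even, put $\bar t_n=\sqrt{t_{n-1}t_n}$, and apply Eq. 5 at three points.

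*At $t_n$.* We have $\tau<t_n$ exactly when $t_n>\theta_{n+1}$, since Eq. 7 then gives $W(t_n)<1$. This is the condition $\lambda<\lambda_n^-$.

*At $t_{n-1}$.* We have $\tau\le t_{n-1}$ exactly when $\lambda\le\lambda_n^+$. For $n=2$, the only condition in Eq. 5 is $W(t_1)\le1$, that is, $\beta_1^2\le\beta_2$. For $n=4$, the conditions are $t_3\ge\theta_3$ and, by equality in Eq. 7, $t_3\ge\rho'$. For $n\ge6$, the condition $t_{n-1}\ge\theta_{n-1}$ already implies $W(t_{n-1})<1$. In all three cases, $\lambda<\lambda_n^+$ makes both inequalities on the right of Eq. 5 strict.

*At $\bar t_n$.* If $\bar t_n>0$, then $A(\bar t_n)=\{n\}$. For $n=2$, the condition for $\tau<\bar t_2$ is $\beta_1\beta_2<\beta_3$. For $n\ge4$, it is $\bar t_n>\theta_n$. In both cases $\tau<\bar t_n$ exactly when $\lambda<\lambda_{n+1}^+$, and the same holds with weak inequalities.

When $\beta_{n+1}>0$, the terms $n+1$ and $n-1$ of the sequence $\beta_i/\tau^i$ have ratio $(\bar t_n/\tau)^2$. Regularity therefore makes $j$ unique, and $j>n$ exactly when $\lambda<\lambda_{n+1}^+$.

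The positive terms of the sequence are log-concave. So $j\in A$ if $A$ contains an odd number, and otherwise $j$ is adjacent to the only element of $A$. Hence $B'=A\cup\{j\}$ is $\{j\}$ or a consecutive pair. For even $n$:

- $\max B'\ge n$ is equivalent to $\max A\ge n$, that is, to $\tau\le t_{n-1}$.
- $\min B'>n$ is equivalent to $\min A>n$, that is, to $\tau<t_n$.
- Each of $\max B'\ge n+1$ and $\min B'>n-1$ is equivalent to $j>n$.

This proves Eq. 6 for $B'$, and so $B'=B$.

It remains to find $\mu'$. If $j\notin A$, then $w\tau^j>\beta_j$, and we slightly reduce $w$ in $\mu^*$.

If $A=\{j,j\pm1\}$, put mass $\beta_j/t^j$ at $t$ and the rest at $0$. The cost $\beta_jh(t)/t^j$ equals $V$ at $t=\tau$, where its logarithmic derivative is $\chi(\tau)-j$. There are two cases.

- If $j-1\in A$, then $\tau=t_{j-1}$, and $\lambda>\lambda_{j-1}^-$ gives $\tau<\theta_j$. Increasing $t$ lowers the cost.
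- If $j+1\in A$, then $\tau=t_j$, and $\lambda<\lambda_{j+1}^+$ gives $w<1$ and $\chi(\tau)>j$. Decreasing $t$ slightly lowers the cost and keeps the mass below one.

Finally, mix in a small multiple of $\delta_\rho$ to make the moment inequality strict. ∎

We can now describe the minimizers. The conclusion is exact for each sufficiently large $k$.

**Theorem 1.** *Fix a spherical model and a regular $\lambda$, and let $\pi=\sigma$. There is $k_0$ such that for each $k\ge k_0$ there are numbers $s_n>0$, $n\in B$, with the following property. Let $N=\sum_{n\in B}N_n$ and*

$$\phi^*(x)=\Big(\sqrt{s_n/N_n}\;Y_{n,i}(x)\Big)_{n\in B,\ i\le N_n}.$$

*For every $d\ge N$, the global minimizers of $J$ are exactly*

$$\phi=f=M\phi^*,\qquad b\text{ constant},\qquad M\in\mathbb R^{d\times N},\quad M^\top M=I .$$

*In particular, the coordinates of every optimal representation span $\bigoplus_{n\in B}\mathcal H_n$.*

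*Proof.* Take $s,\mu_k,q_n$ from Lemma 3.

*Step 1: comparison measures.* The density of $\nu$ is $c_ke^{-(k-3)h(t)}$, where $\frac12\le c_k=O(\sqrt k)$. Thus, for a measure $\mu$ with density $g$,

$$\mathrm{KL}(\mu\|\nu)=(k-3)\int h\,d\mu+\int g\log g\,dt-\log c_k,\qquad\int g\log g\,dt\ge-\log2.\tag{8}$$

Let $\mu'$ be finitely supported in $(-1,1)$, and let $\varepsilon>0$. Spread each atom uniformly over a short fixed interval. By Lemma 1 and Eq. 8, for large $k$ the resulting measure $\mu''$ satisfies

$$\sup_n\Big|\int G_nd\mu''-\int t^nd\mu'\Big|\le\varepsilon,\qquad\mathrm{KL}(\mu''\|\nu)\le k\Big(\int h\,d\mu'+\varepsilon\Big).\tag{9}$$

Use this in Eq. 3 with $\mu'=\delta_\rho$. The $n$-th bracket is at least $\lambda|s_n|/2$, so

$$\|s\|_1\le C_0k\tag{10}$$

for large $k$, with $C_0=C_0(\rho,\lambda)$.

Next use $\mu'=(1-\eta)\mu^*+\eta\delta_\rho$. Its moments are within $(1-\eta)\lambda$ of $\rho^n$, so all brackets in Eq. 3 are nonnegative for small $\varepsilon$ and large $k$. Letting $\varepsilon,\eta\to0$ gives $\limsup\mathrm{KL}(\mu_k\|\nu)/k\le V$.

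*Step 2: the limit.* By Eq. 8, $\limsup\int h\,d\mu_k\le V$. Since $h\to\infty$ at $\pm1$, the measures $\mu_k$ are tight in $(-1,1)$. Let $\mu$ be a subsequential limit, with moments $\bar q_n$. Tightness, Lemma 1 and equicontinuity of the powers on compact subintervals give $\sup_n|q_n-\bar q_n|\to0$ along the subsequence.

Thus $\mu$ is feasible in Lemma 4 and has $\int h\,d\mu\le V$, so it is a minimizer there. Together with Eq. 8, this also shows that

$$\mathrm{KL}(\mu_k\|\nu)/k\to V.\tag{11}$$

*Step 3: degrees outside $B$ vanish.* By Lemma 4, $\bar q_n=w\tau^n$ for even $n$. For odd $n$, we have $\bar q_n=v\tau^n$ for some $v\le w$. Feasibility gives $v\ge\beta_j/\tau^j>0$.

Hence $0<\bar q_n<\rho^n$ for all $n\ge1$. By Lemma 5, $\rho^n-\bar q_n<\lambda$ for $n\notin B$. This gap is uniform in $n$, because $\rho^n\to0$. It is also uniform in $\mu$, by the lower bound on $v$. So there is $\delta=\delta(\rho,\lambda)>0$ such that, for all large $k$,

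$$|p_n-q_n|\le\lambda-\delta\quad(n\notin B),\qquad p_n-q_n>-\lambda\quad(n\in B).\tag{12}$$

The first bound includes $n=0$, where $p_0=q_0=1$. By Lemma 3, $s$ is nonnegative and supported in $B$.

*Step 4: every degree in $B$ occurs.* If $s_j=0$, then $Z_s$ is even and $q_1=0$. For large $k$ this contradicts $|p_1-q_1|\le\lambda<\rho$.

Suppose that $B\ne\{j\}$ and that $s$ is supported on $\{j\}$ for infinitely many $k$. Apply Eqs. 3 and 9 with the measure $\mu'$ of Lemma 5. The only nonzero bracket is nonnegative for small $\varepsilon$ and large $k$. Eq. 11 then gives $V\le\int h\,d\mu'<V$, a contradiction.

*Step 5: all minimizers.* Let $Q$ have density proportional to $e^{Z_s(\langle x,y\rangle)}$, so that $I(Q)=\mathrm{KL}(\mu_k\|\nu)$. Lemma 2 gives $J\ge-I(Q)$. Since $\langle\phi^*(x),\phi^*(y)\rangle=Z_s(\langle x,y\rangle)$, each triple in the theorem has $J=\Phi(s)=-I(Q)$.

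Conversely, at a minimizer $K$ and all the brackets in Eq. 2 vanish. By Eq. 12, $\phi_n=f_n=0$ for $n\notin B$. For $n\in B$, the bracket is $\frac\lambda2\|\phi_n-f_n\|^2$. So $\phi=f=M\phi^*$ for some matrix $M$.

The condition $K=0$ says that $\langle\phi(x),\phi(y)\rangle+b(y)-Z_s(\langle x,y\rangle)$ depends only on $x$. Both kernels have mean zero in each variable. Integrating over $x$ shows that $b$ is constant, and integrating over $y$ then shows that the kernels are equal. Hence $M^\top M=I$. ∎

In transfer learning there are finitely many source classes. Once there are enough of them, the rank is already exact.

**Theorem 2.** *In the setting of Thm. 1, fix $k\ge k_0$ and $d\ge N$. Let $\pi_c$ be uniform on $c$ classes, with $\pi_c\to\sigma$ weakly. This holds almost surely for independent uniform classes.*

*Then $J$ has minimizers for $\pi=\pi_c$. For all large $c$, every minimizer has rank exactly $N$, and its classifier weights lie in the span of its features. The uniform distance from its representation to $\{M\phi^*:M^\top M=I\}$ tends to zero.*

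*Proof.* The density $\omega_c(x)=\int\kappa(\langle x,y\rangle)d\pi_c(y)$ of $X$ tends to $1$ uniformly. Normalize $\int b\,d\pi_c=0$.

For fixed $f,b$, the optimal $\phi(x)$ minimizes a strongly convex function. It is determined by

$$\lambda\phi(x)+\nabla\Lambda_1(\phi(x))=\mathbb E[f(Y)\,|\,X=x],\qquad\Lambda_1(z)=\log\int e^{\langle z,f\rangle+b}d\pi_c.\tag{13}$$

What remains is a continuous function of the finitely many variables $f,b$. On a sublevel set, $L\ge-\log c$ bounds $\|\phi\|$ and $\|f\|$. Keeping one term of the softmax sum then bounds $\max b$, and hence $b$. So minimizers exist.

At a minimizer, $J\le0$ and $L\ge-\log\max(\kappa/\omega_c)$. Thus $\|\phi\|$ and $\|f\|$ are bounded uniformly in $c$. The right sides of Eq. 13 are therefore uniformly bounded and equicontinuous. For convex $\Lambda$, the map $(\lambda I+\nabla\Lambda)^{-1}$ is $1/\lambda$-Lipschitz. So the functions $\phi$ are equicontinuous with bounded oscillation, and the bound on $\|\phi\|$ makes them uniformly bounded.

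Let $\Lambda_2(z)=\log\mathbb E\,e^{\langle\phi(X),z\rangle-\Lambda_1(\phi(X))}$. This function is convex, and $|\nabla\Lambda_2|\le\sup|\phi|$. Stationarity in $b$ and $f$ reads

$$b(y)=-\Lambda_2(f(y)),\qquad\lambda f(y)+\nabla\Lambda_2(f(y))=\int\phi(x)\kappa(\langle x,y\rangle)\,d\sigma(x).\tag{14}$$

These equations extend $f$ and $b$ to bounded equicontinuous families on all of $\mathbb S$.

By Arzelà–Ascoli, every sequence of minimizers has a uniformly convergent subsequence. The objectives converge along it, as do the objectives of a fixed minimizer from Thm. 1. So the limit minimizes $J$ for $\pi=\sigma$. This proves the convergence, and shows that the rank is eventually at least $N$.

For the upper bound, put

$$R_c(x,y)=\kappa(\langle x,y\rangle)/\omega_c(x)-e^{\langle\phi(x),f(y)\rangle+b(y)-\Lambda_1(\phi(x))}.$$

Eqs. 13 and 14 become

$$\lambda\phi(x)=\int R_c(x,y)f(y)\,d\pi_c(y),\qquad\lambda f(y)=\int R_c(x,y)\phi(x)\,\omega_c(x)\,d\sigma(x).$$

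The second identity places $f$ in the span of the features. Together, they place each coordinate of $\sqrt{\omega_c}\,\phi$ in the $\lambda^2$-eigenspace of the symmetric kernel

$$\sqrt{\omega_c(x)\omega_c(x')}\int R_c(x,y)R_c(x',y)\,d\pi_c(y)$$

on $L^2(\sigma)$. These kernels converge uniformly to the kernel that acts on $\mathcal H_n$ as $(p_n-q_n)^2$. By Eq. 12, the limit has the eigenvalue $\lambda^2$ with multiplicity $N$, and its other eigenvalues are at most $(\lambda-\delta)^2$. Weyl's inequality shows that the eigenspace has dimension at most $N$ for large $c$. ∎

The width $N$ is of order $k^{\max B}$. The preference for the degrees in $B$ appears much earlier, and it does not require exact optimization or length normalization.

**Theorem 3.** *Fix a regular $\lambda$. Take a spherical model with $\pi=\sigma$, or the Gaussian JB model with Hermite degrees. There are $C=C(\rho,\lambda)$ and a sequence $\varepsilon_k\to0$ such that the following holds for large $k$. Suppose that $d\ge Ck$, and that $J(\phi,f,b)$ is within $\eta k$ of its infimum at width $d$, where $0\le\eta\le1/C$. Then $\phi\neq0$ and*

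$$\sum_{n\notin B}\|\phi_n\|^2\le C\Big(\frac kd+\eta+\varepsilon_k\Big)\|\phi\|^2 .$$

*Proof.* We first bound the infimum from above in the spherical model. Let $T=\|s\|_1=|\phi^*(x)|^2$, and let $\Gamma$ be a $d\times N$ matrix with independent $\mathcal N(0,1/d)$ entries. Take $\phi=f=\Gamma\phi^*$ and $b=0$. The expected logits and the expected penalty are those of $\phi^*$.

With $z=Z_s(\langle x,y\rangle)\in[-T,T]$ and $d\ge4T$, a Gaussian integral gives

$$\mathbb E_\Gamma\,e^{\langle\Gamma\phi^*(x),\Gamma\phi^*(y)\rangle}=\Big[\Big(1-\frac{T+z}d\Big)\Big(1+\frac{T-z}d\Big)\Big]^{-d/2}\le e^{z+2T^2/d}.$$

Here we used $-\log(1-u)\le u+u^2$ for $|u|\le\frac12$. By Jensen's inequality and Eqs. 10 and 11,

$$\inf J\le-kV+o(k)+2C_0^2k^2/d.\tag{15}$$

This also holds in the Gaussian model, by applying the construction to $X/|X|$ and $Y/|Y|$.

For the lower bound, we claim that

$$J\ge-kV-o(k)+\frac\delta2\sum_{n\notin B}\|\phi_n\|^2.\tag{16}$$

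In the spherical model, this follows from Lemma 2 and Eqs. 11 and 12.

In the Gaussian model, let $Q$ be the mixture of the independent coupling, with weight $1-w$, and the Gaussian coupling of correlation $\tau$, with weight $w$. Then $q_n=w\tau^n$ for $n\ge1$, and convexity of KL gives $I(Q)\le wkh(\tau)=kV$. Also $|\rho^n-w\tau^n|\le\lambda$, with a uniform gap outside $A\subseteq B$. Lemma 2 again gives Eq. 16, after decreasing $\delta$ if necessary.

Finally, Lemma 2 with the independent coupling gives

$$J\ge\frac\lambda2\|f\|^2-\|\phi\|\|f\|\ge-\frac{\|\phi\|^2}{2\lambda}.$$

For large $C$ and $k$, Eq. 15 gives $J\le-kV/2$, so $\|\phi\|^2\ge\lambda Vk$. Combining this with Eqs. 15 and 16 proves the theorem. ∎

## 5. Fisher spectrum properties

A function $g\in\mathcal H_n$ satisfies $\mathbb E[g(X)|Y]=p_ng(Y)$. For $n\geq1$, its Fisher ratio is therefore $p_n^2/(1-p_n^2)$. By Lemma 1, for large $k$ the linear functions have the highest Fisher ratio of all square integrable functions. The next theorem compares this with what is learned.

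**Theorem 4.** *In the setting of Thm. 1, the Fisher spectrum consists of $p_n^2/(1-p_n^2)$, with multiplicity $N_n$, for $n\in B$. In the setting of Thm. 2, the spectrum converges to this one as $c\to\infty$. As $k\to\infty$, the rank is asymptotic to $k^{\max B}/(\max B)!$, and the ratios tend to*

$$\gamma_n=\frac{\rho^{2n}}{1-\rho^{2n}},\qquad n\in B.$$

*For regular $\lambda$ and $\pi=\sigma$, with $k\to\infty$ taken first, the following hold.*

*(a) The exponent of the rank is nonincreasing in $\lambda$. The largest and the smallest limiting Fisher ratios are nondecreasing in $\lambda$.*

*(b) The optimal representation is linear exactly when $\lambda>2\rho-1$. It is uncorrelated with every linear function of $X$ and of $Y$ exactly when $\lambda<\rho^2+\rho-1$. This range is nonempty exactly when $\gamma>(\sqrt5-1)/2$.*

*(c) If $\rho>3/4$ and $\lambda$ is sufficiently small, then $B=\{n-1,n\}$ with $n=\lceil2\gamma/\log(1+\gamma)\rceil$.*

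*(d) Fix $\lambda\in(0,1)$, and let $\gamma\to\infty$ through values for which $\lambda$ is regular. Then, for $n\in B$,*

$$n\sim\frac{2(1-\lambda)\gamma}{\log\gamma},\qquad\gamma_n\sim\frac{\log\gamma}{2(1-\lambda)}.$$

*Proof.* For $\phi^*$, the matrices $S_b+S_w$ and $S_b$ are diagonal, with entries $s_n/N_n$ and $p_n^2s_n/N_n$. This gives the spectrum. In Thm. 2 the rank is eventually constant and the features converge uniformly, so the spectra converge as well.

Part (a) follows from Eq. 6. So does part (b), using $\lambda_2^+=2\rho-1$, $\lambda_1^-=\rho^2+\rho-1$ and $\mathbb E[Y|X]=p_1X$. At the root of $\rho^2+\rho=1$ we have $\gamma=\rho=(\sqrt5-1)/2$.

For (c), the assumption $\rho>3/4$ gives $\rho'<\rho$ and $\chi(\rho)>3$. Hence $\lambda_n^+>0$ exactly when $\chi(\rho)>n-1$, and $\lambda_n^->0$ exactly when $\chi(\rho)>n+1$. Now apply Eq. 6.

For (d), each fixed $\lambda_n^-$ tends to $1$ as $\rho\to1$, so the elements of $B$ tend to infinity. For $n\in B$, positivity of $\lambda_n^+$ gives $n<\chi(\rho)+1=o(\gamma)$. Thus $\rho^n\to1$.

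As $t\to1$, we have $1/\chi(t)\sim(1-t)\log\frac1{1-t}$, and so $1-\theta_n\sim1/(n\log n)$. Both $\lambda_n^-$ and $\lambda_n^+$ therefore equal $1-(1-\rho)n\log n+o(1)$. Since $\lambda$ lies between them and $1-\rho\sim1/(2\gamma)$, we obtain $n\log n\sim2(1-\lambda)\gamma$. Finally, $\gamma_n\sim1/(2n(1-\rho))\sim\gamma/n$. ∎

Part (a) has the form of the effect reported in [1]: fewer dimensions, with better discrimination along each. We next locate the multiverse loss on the staircase. With weight decay $\lambda_0$ and averaged losses, its objective is

$$J^{(m)}=\frac1m\sum_{r=1}^mL(\phi,f^r,b^r)+\frac{\lambda_0}2\Big(\|\phi\|^2+\sum_{r=1}^m\|f^r\|^2\Big),$$

subject to $f^r(y)\perp f^{r'}(y)$ for every class $y$ and all $r\ne r'$.

**Theorem 5.** *Let $\lambda=m\lambda_0$ be regular, and let $d\ge N+m-1$. Work in the setting of Thm. 1, or in that of Thm. 2 with $c$ large. Then $J^{(m)}$ has minimizers. At each of them, all $m$ classifiers give the same probabilities, and $\phi/\sqrt m$ is an optimal representation for Eq. 1 with weight decay $m\lambda_0$.*

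*Proof.* Let $\bar f,\bar b$ be the averages of the $m$ classifiers. Orthogonality gives $\sum_r\|f^r\|^2=m^2\|\bar f\|^2$. By convexity of $L$ in the classifier,

$$J^{(m)}\ge L(\phi,\bar f,\bar b)+\frac{\lambda_0}2\big(\|\phi\|^2+m^2\|\bar f\|^2\big)=J\big(\phi/\sqrt m,\ \sqrt m\,\bar f,\ \bar b\big).$$

For finite $J^{(m)}$, the equality case of Hölder's inequality shows that equality holds exactly when all the classifiers give the same probabilities.

It remains to attain $\min J$. Take a minimizer $(\phi,f,b)$ of $J$. Its features and weights lie in a subspace of dimension $N$. In the orthogonal complement, choose the vertices $v_1,\dots,v_m$ of a centered regular simplex, scaled so that $\langle v_r,v_{r'}\rangle=-1$ for $r\ne r'$. Use the representation $\sqrt m\,\phi$, the biases $b$, and the weights

$$f^r(y)=\big(f(y)+|f(y)|\,v_r\big)/\sqrt m .$$

These weights are orthogonal, their average is $f/\sqrt m$, and they all produce the original logits. So $J^{(m)}=\min J$. ∎

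The normalization matters. In [1] the $m$ losses are summed. If $\lambda_0$ is held fixed under that convention, Thm. 5 applies with $\lambda=\lambda_0$, and the extra classifiers only rescale the representation by $\sqrt m$. Under either convention, in our model and with spare dimensions, orthogonality produces no Fisher spectrum that one classifier cannot produce. We do not treat the $S_w$-orthogonal variant of [1].

## 6. An example

Tab. 2 evaluates the formulas for $\rho=0.9$, where each latent coordinate has limiting Fisher ratio $4.26$. No networks were trained.

| Weight decay $\lambda$ | Degrees $B$ | Order of the rank | Fisher ratios |
|---|---|---|---|
| 0.80 to 0.90 | 1 | $k$ | 4.26 |
| 0.71 to 0.80 | 1, 2 | $k^2$ | 4.26, 1.91 |
| 0.51 to 0.71 | 2, 3 | $k^3$ | 1.91, 1.13 |
| 0.46 to 0.51 | 3 | $k^3$ | 1.13 |
| 0.24 to 0.46 | 3, 4 | $k^4$ | 1.13, 0.76 |
| 0.028 to 0.24 | 4, 5 | $k^5$ | 0.76, 0.54 |
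| 0.026 to 0.028 | 5 | $k^5$ | 0.54 |
| 0 to 0.026 | 5, 6 | $k^6$ | 0.54, 0.39 |

*Table 2. The staircase for $\rho=0.9$ as $k\to\infty$. Values are rounded and endpoints are excluded.*

With $\lambda_0=0.15$, one classifier learns degrees 4 and 5. Five averaged orthogonal classifiers learn degrees 1 and 2. The order of the rank falls from $k^5$ to $k^2$, and the best Fisher ratio rises from $0.76$ to $4.26$.

## 7. Conclusions

For isotropic classes in high dimension, weight-decayed cross entropy with a wide unrestricted encoder selects at most two consecutive polynomial degrees. When the classes are well separated and the decay is small, these degrees exclude the most discriminative directions. Linear identifiability in the von Mises–Fisher model is therefore not stable under weight decay uniformly in the dimension. What is lost is linear access to the latent coordinates: the map $\phi^*$ is still injective, because $B$ contains an odd degree.

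The results concern global and near-global minimizers with unlimited data per class. We have not quantified $k_0$ or the required number of classes, and we make no claim about training dynamics or verification accuracy. The main remaining problems are to treat unequal latent Fisher ratios and widths close to $k$.

## References

[1] E. Littwin and L. Wolf. The multiverse loss for robust transfer learning. CVPR, 2016. arXiv:1511.09033.

[2] D. Chen, X. Cao, L. Wang, F. Wen, and J. Sun. Bayesian face revisited: A joint formulation. ECCV, 2012.

[3] I. Malkiel and L. Wolf. MML: Maximal multiverse learning for robust fine-tuning of language models. arXiv:1911.06182, 2019.

[4] V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[5] C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. PNAS, 2021.

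[6] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. NeurIPS, 2021.

[7] Y. Zhao, T. Behnia, V. Vakilian, and C. Thrampoulidis. Implicit geometry of next-token prediction: From language sparsity patterns to model representations. arXiv:2408.15417, 2024.

[8] N. Srebro, J. Rennie, and T. Jaakkola. Maximum-margin matrix factorization. NIPS, 2004.

[9] Z. Du, H. He, and W. Su. Uncovering symmetry transfer in large language models via layer-peeled optimization. arXiv:2605.12756, 2026.

[10] R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge, and W. Brendel. Contrastive learning inverts the data generating process. ICML, 2021.

[11] P. Reizinger, A. Bizeul, A. Juhos, J. E. Vogt, R. Balestriero, W. Brendel, and D. Klindt. Cross-entropy is all you need to invert the data generating process. ICLR, 2025.

[12] J. Zhou and D. Klindt. Complete or sparse: A tale of two identifiabilities. arXiv:2610.20851, 2026.

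[13] B. M. G. Nielsen, E. Marconato, A. Dittadi, and L. Gresele. When does closeness in distribution imply representational similarity? An identifiability perspective. arXiv:2506.03784, 2025.

[14] M. Dudík, S. J. Phillips, and R. E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. JMLR, 2007.

[15] J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[16] I. J. Schoenberg. Positive definite functions on spheres. Duke Mathematical Journal, 1942.

[17] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, 1966.

[18] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics 26, 1984.

[19] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.
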